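\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{url}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Data}{\mathcal{S}}
\newcommand{\Out}{\mathcal{O}}
\newcommand{\ttheta}{\widetilde{\Theta}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Short Proofs for Private Peer-to-Peer Machine Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bellet, Guerraoui, Taziki and Tommasi showed that agents in a network can train personal models by noisy coordinate descent while keeping their data differentially private. Their privacy theorem relies on the composition theorem of Kairouz, Oh and Viswanath. In this paper, we prove it from first principles in about a page, with all three of its bounds and the same constants. A reflection exchanging two Laplace densities controls each broadcast, and Bernoulli's inequality turns this control into the privacy guarantee. We also give a one-paragraph proof of the accompanying utility bound, in a corrected form: as printed, that bound lacks a factor of the dimension and weights the noise in reverse order, and a two-agent example shows that both corrections are needed.
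\end{abstract}

\section{Introduction}

A phone or a medical sensor rarely holds enough data to train a good model for its owner. It can do better by exchanging models with similar devices, but each message it sends says something about its records. \citet{Bellet2018} addressed this tension with a peer-to-peer algorithm in which agents take turns making noisy block coordinate descent steps. Their main result is a guarantee in two parts: everything an agent broadcasts is differentially private (their Theorem~1), and the objective converges linearly up to a term due to the noise (their Theorem~2).

Most of the mathematical work lies behind the first part. The original proof calibrates a single update and then invokes a composition theorem of \citet{Kairouz2015}, which comes from a hypothesis testing description of privacy and Blackwell's comparison of experiments. Later work on concentrated privacy offers a shorter route. To reach the same constants, that route identifies a worst-case mechanism, proves a sub-Gaussian estimate for it, and applies a conversion theorem between two notions of privacy.

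We ask how much of this the algorithm really needs, and we make three contributions. First, we prove the privacy theorem at full strength without quoting any result on differential privacy or concentration. The proof uses one change of variables and the inequalities $\cosh x\le e^{x^2/2}$, $1+x\le e^x$ and $\tanh x\le x$ (for $x\ge0$), together with Bernoulli's. Second, we prove the utility bound by comparing each update with a single trial step, which removes the usual lower bound on the gradient norm. Third, we show that the printed utility bound is false in general, so that it can only be proved after correction. The main simplification is the first one: the known utility argument was already short, and we save only one step in it.

Section~\ref{sec:setting} recalls the learning problem and the algorithm. Section~\ref{sec:privacy} states the two guarantees. Section~\ref{sec:related} compares our arguments with earlier ones and credits the ideas we use. Section~\ref{sec:examples} gives the counterexamples. Complete proofs follow in the supplementary material.

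\section{Peer-to-Peer Learning of Personal Models}
\label{sec:setting}

The framework in this section is that of \citet{Bellet2018}.

\subsection{Problem Setting}

There are $n\ge2$ agents, placed at the vertices of a connected graph with symmetric weights $W_{ij}\ge0$, $W_{ii}=0$, and degrees $D_{ii}=\sum_jW_{ij}$. Agent $i$ owns a dataset $\Data_i=\{(x_i^j,y_i^j)\}_{j=1}^{m_i}$, which defines its local loss
\[
\Loss_i(\theta;\Data_i)=\frac1{m_i}\sum_{j=1}^{m_i}\ell(\theta;x_i^j,y_i^j)+\lambda_i\|\theta\|^2,\qquad\theta\in\R^p .
\]
An empty average is read as $0$, and $\|\cdot\|$ is the Euclidean norm. Each $\Loss_i$ is convex in $\theta$ and has an $L_i^{loc}$-Lipschitz gradient.

\subsection{Objective Function}

Given $\mu>0$ and confidences $c_i\in(0,1]$, put $\beta_i=\mu D_{ii}c_i$. The agents seek models $\Theta=[\Theta_1;\dots;\Theta_n]\in\R^{np}$ minimizing
\[
\Q(\Theta)=\frac12\sum_{i<j}W_{ij}\|\Theta_i-\Theta_j\|^2+\sum_{i=1}^n\beta_i\Loss_i(\Theta_i;\Data_i).
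\]
Block $i$ of the gradient involves no dataset other than $\Data_i$:
\begin{equation}
\label{eq:grad}
[\nabla\Q(\Theta)]_i=D_{ii}\Theta_i-\sum_jW_{ij}\Theta_j+\beta_i\nabla\Loss_i(\Theta_i;\Data_i).
\end{equation}
It is Lipschitz in $\Theta_i$ with constant $L_i=D_{ii}(1+\mu c_iL_i^{loc})$. Let $U_id\in\R^{np}$ be the vector with $d\in\R^p$ in block $i$ and zeros elsewhere. Integrating the gradient along a segment gives
\begin{equation}
\label{eq:smooth}
\Q(\Theta+U_id)\le\Q(\Theta)+[\nabla\Q(\Theta)]_i^Td+\frac{L_i}2\|d\|^2 .
\end{equation}
We write $L_{min}$ and $L_{max}$ for the smallest and largest $L_i$. The utility bound also assumes that $\Q$ is $\sigma$-strongly convex for some $\sigma>0$:
\begin{equation}
\label{eq:convex}
\Q(\Theta+h)\ge\Q(\Theta)+\nabla\Q(\Theta)^Th+\frac\sigma2\|h\|^2\qquad\text{for all }\Theta,h\in\R^{np}.
\end{equation}
In that case $\Q$ has a minimizer $\Theta^\star$, with value $\Q^\star$, and comparing \eqref{eq:smooth} with \eqref{eq:convex} shows that $\sigma\le L_{min}$.

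\subsection{Decentralized Algorithm}

The agents are activated by independent Poisson clocks of equal rate, so the active agents at steps $t=0,1,\dots$ are independent and uniformly distributed. If $i$ is active at step $t$, it computes and broadcasts
\begin{equation}
\label{eq:update}
\ttheta_i(t+1)=\ttheta_i(t)-\frac1{L_i}\Big([\nabla\Q(\ttheta(t))]_i+\beta_i\eta_i(t)\Big),
\end{equation}
and the other blocks do not change. The $p$ entries of $\eta_i(t)$ are fresh independent Laplace variables of a prescribed scale $s=s_i(t)\ge0$. They have density $e^{-|x|/s}/(2s)$ and variance $2s^2$, and they vanish if $s=0$. Substituting \eqref{eq:grad} in \eqref{eq:update} gives the private update in the form used by \citet{Bellet2018}.

\section{Guarantees for the Private Algorithm}
\label{sec:privacy}

\subsection{Privacy Model}

Fix an agent $i$ with $m_i\ge1$ and the steps $t_1<\dots<t_K$ at which it is active, where $K\ge1$. An eavesdropper sees its broadcasts $\mathcal M_i(\Data_i)=(\ttheta_i(t_k+1))_{k=1}^K$. The mechanism $\mathcal M_i$ is $(\epsilon,\delta)$-differentially private (DP) if
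\begin{equation}
\label{eq:dp}
\Pr(\mathcal M_i(\Data_i)\in\Out)\le e^\epsilon\Pr(\mathcal M_i(\Data_i')\in\Out)+\delta
\end{equation}
whenever $\Out$ is measurable and $\Data_i'$ is obtained from $\Data_i$ by replacing one point \citep[see][]{Dwork2014}. As in the original analysis, the other datasets and the parameters of the algorithm (weights, confidences, regularization, step sizes and noise scales) are the same on both sides.

\subsection{Privacy and Utility Bounds}

The following statement is Theorem~1 of \citet{Bellet2018}.

\begin{theorem}[Privacy]
\label{thm:privacy}
Suppose that $\|\nabla\ell(\theta;x,y)\|_1\le L_0$ for all $\theta,x,y$, where $L_0>0$, and that $\ttheta(0)$ does not depend on $\Data_i$. Let $s_i(t_k)=2L_0/(\epsilon_km_i)$ with $\epsilon_k>0$, and put
\[
A=\sum_{k=1}^K\epsilon_k\frac{e^{\epsilon_k}-1}{e^{\epsilon_k}+1}=\sum_{k=1}^K\epsilon_k\tanh\frac{\epsilon_k}2,
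\qquad v=\Big(\sum_{k=1}^K\epsilon_k^2\Big)^{1/2}.
\]
Then, for every $\bar\delta\in[0,1]$, the mechanism $\mathcal M_i$ is $(\bar\epsilon,\bar\delta)$-DP with
\[
\bar\epsilon=\min\Big\{\sum_{k=1}^K\epsilon_k,\;\;A+v\sqrt{2\log(e+v/\bar\delta)},\;\;A+v\sqrt{2\log(1/\bar\delta)}\Big\}.
\]
The last two terms are read as $+\infty$ when $\bar\delta=0$.
\end{theorem}

\begin{remark}
\citet{Bellet2018} call their hypothesis $L_0$-Lipschitzness with respect to the $L_1$-norm, and their proof spells it out as the gradient bound above. Section~\ref{sec:norm} shows that it has to be understood in this way.
\end{remark}

The second and third bounds are two values of one estimate. We show that, for every $u\ge0$, inequality \eqref{eq:dp} holds with
\[
\epsilon=A+vu,\qquad\delta=\frac{v}{v+u}\,e^{-u^2/2}.
\]
The quantities $v$ and $A$ come from the two factors in the identity \eqref{eq:reflect} below, which is obtained by pairing each possible broadcast with its mirror image.

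We now turn to the cost of the noise.

\begin{theorem}[Utility]
\label{thm:utility}
Let $\Q$ be $\sigma$-strongly convex and put $C=1-\sigma/(nL_{max})$. For every $T\ge1$ and every $\ttheta(0)\in\R^{np}$,
\[
\E\big[\Q(\ttheta(T))-\Q^\star\big]\le C^T\big(\Q(\ttheta(0))-\Q^\star\big)+\frac pn\sum_{t=0}^{T-1}\sum_{i=1}^nC^{T-1-t}\,\frac{(\beta_is_i(t))^2}{L_i}.
\]
\end{theorem}

Theorem~2 of \citet{Bellet2018} has the same hypotheses and the same first term, but its second term is printed as
\begin{equation}
\label{eq:printed}
\frac1{nL_{min}}\sum_{t=0}^{T-1}\sum_{i=1}^nC^{t}(\beta_is_i(t))^2 .
\end{equation}
The discrepancy arises in the last lines of their proof. The second moment of $\eta_i(t)$ is $2ps_i(t)^2$ rather than $2s_i(t)^2$, and noise added at step $t$ is contracted $T-1-t$ times rather than $t$ times. After these two repairs, their argument gives Theorem~\ref{thm:utility} with $L_{min}$ in place of $L_i$. Section~\ref{sec:counter} shows that neither repair can be omitted.

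Theorem~\ref{thm:utility} does imply the printed bound when $p=1$ and each $s_i(t)$ is nonincreasing in $t$. To see this, pair $t$ with $t'=T-1-t$ and use $(C^t-C^{t'})(s_i(t)^2-s_i(t')^2)\ge0$. With no noise, it gives their non-private rate (their Proposition~1) in every dimension.

\begin{remark}
The order of the weights affects how a budget should be spent. If $s_i(t)=2L_0/(\epsilon(t)m_i)$, the contribution of agent $i$ to the bound is proportional to $\sum_t\omega_t/\epsilon(t)^2$, where $\omega_t=C^{T-1-t}$. H\"older's inequality gives
\[
\Big(\sum_t\omega_t^{1/3}\Big)^3\le\Big(\sum_t\frac{\omega_t}{\epsilon(t)^2}\Big)\Big(\sum_t\epsilon(t)\Big)^2,
\]
with equality when $\epsilon(t)\propto\omega_t^{1/3}$. For a fixed value of $\sum_{t<T}\epsilon(t)$, the bound is therefore smallest for noise that decreases over time, whereas \eqref{eq:printed} favors noise that increases.
\end{remark}

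\section{Related Work}
\label{sec:related}

\textbf{Composition of private mechanisms.}
Bounds growing like the square root of the number of releases go back to \citet{Dwork2010}. The formula in Theorem~\ref{thm:privacy} is due to \citet[Theorem~3.5]{Kairouz2015}, who reduce arbitrary mechanisms to a canonical one; see also \citet{Murtagh2016}. Their theorem covers all $(\epsilon,\delta)$-DP mechanisms. Theorem~\ref{thm:privacy} does not need this generality, and we do not reprove it.

The closest method to ours is to bound exponential moments of the privacy loss and multiply them across releases \citep{DworkRothblum2016,Bun2016,Abadi2016,Mironov2017}, as surveyed by \citet{Steinke2022}. We borrow this strategy. Its standard form has $v^2/2$ in place of the smaller quantity $A$. The shortest way we know to obtain all of Theorem~\ref{thm:privacy} from this literature adds three ingredients to the calibration of the noise and the multiplication of moments:
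\begin{enumerate}
\item[(i)] an extremal argument showing that randomized response is the worst pure DP mechanism \citep{Bun2016,Steinke2024};
\item[(ii)] a sub-Gaussian estimate for the resulting biased coin, either Hoeffding's lemma or the sharper bound in \citet{Steinke2024};
\item[(iii)] a conversion finer than Markov's inequality, to reach the term $\log(e+v/\bar\delta)$. That of \citet[Proposition~12]{Canonne2020} writes the best $\delta$ as an expectation over the privacy loss and then maximizes an auxiliary function.
\end{enumerate}
In our proof, a change of variables replaces (i). It leaves a product of two factors that can be bounded separately, so (ii) is not needed. Bernoulli's inequality replaces (iii).

Pairing opposite values of a log-likelihood ratio is a familiar device for symmetric channels in coding theory \citep{Richardson2008}. Our conversion inequality is a weakening of that of \citet{Canonne2020}; what we observe is that the weaker form takes one line and suffices for both bounds. We claim no improvement in the privacy parameters. Sharper ones follow from the works above, and \citet{Harrison2026} determine the exact concentrated privacy parameter of the scalar Laplace mechanism.

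\textbf{Randomized coordinate descent.}
Linear rates for smooth strongly convex objectives were proved by \citet{Nesterov2012}. The shortest proof we know bounds the progress of a step by the squared gradient norm, and then bounds that norm from below by the Polyak--\L{}ojasiewicz inequality \citep{Wright2015,Karimi2016}. This is also the proof of \citet{Bellet2018}. We instead compare with a step toward the minimizer, an idea used for composite objectives by \citet{Richtarik2014}. When that step covers a fraction $\sigma/L_{max}$ of the distance, the comparison reduces to the definition of strong convexity. For private coordinate descent on composite objectives, see \citet{Mangold2022}. Uneven allocation of a privacy budget in gradient methods is studied by \citet{Kuru2022} and \citet{Hong2022}.

\section{Worked Examples}
\label{sec:examples}

\subsection{Two Agents with Quadratic Losses}
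\label{sec:counter}

Take $n=2$, $W_{12}=\mu=c_1=c_2=1$, $\ell=0$ and $\lambda_1=\lambda_2=1/2$, so that
\[
\Q(\Theta)=\tfrac12\|\Theta_1-\Theta_2\|^2+\tfrac12\|\Theta_1\|^2+\tfrac12\|\Theta_2\|^2 .
\]
Here $\beta_i=1$, $L_i=2$, $\sigma=1$, $C=3/4$ and $\Q^\star=0$. Start from $\ttheta(0)=0$ and give both agents the scale $s(t)$. The noise-free update minimizes $\Q$ exactly over the active block, and the noise $\eta$ then raises $\Q$ by $\|\eta\|^2/4$. Since $\Q\ge0$, the last step alone gives
\[
\E[\Q(\ttheta(T))]\ge\frac p2\,s(T-1)^2,
\]
while the printed bound \eqref{eq:printed} equals $\frac12\sum_{t<T}(3/4)^ts(t)^2$.

\textbf{Dimension.} For $p=2$, $T=1$ and $s(0)=1$, the expected error is at least $1$ and the printed bound is $1/2$. The order of the weights plays no role here.

\textbf{Order of the weights.} For $p=1$, $T=2$, $s(0)=1$ and $s(1)=3$, the expected error is at least $9/2$ and the printed bound is $31/8$. The dimension plays no role here.

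\textbf{Equality.} If only the last step is noisy, both sides of Theorem~\ref{thm:utility} equal $ps(T-1)^2/2$, for every $p$ and $T$.

\subsection{A Linear Loss}
\label{sec:norm}

Let $\ell(\theta;x,y)=\theta^Tx$ with $x=\pm(1,\dots,1)\in\R^p$, and take $m_i=K=1$. This loss satisfies $|\ell(\theta;x,y)-\ell(\theta';x,y)|\le\|\theta-\theta'\|_1$, but its gradient has $L_1$-norm $p$. If the noise is calibrated with $L_0=1$, the two possible densities of the broadcast have ratio $e^{p\epsilon_1}$ on a translated orthant. For $p\ge2$ the broadcast is thus not $(\epsilon_1,0)$-DP. So the constant $L_0$ in Theorem~\ref{thm:privacy} has to refer to the $L_1$-norm of the gradient.

\section{Conclusion}

The privacy guarantee of \citet{Bellet2018} follows, with its exact constants, from the symmetry of the noise and a few elementary inequalities. Their utility guarantee, once corrected, follows from a comparison with one trial step. The corrected bound favors less noise in later steps, and it would be useful to know how much agents without a shared clock can gain from this in practice.

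\appendix

\section*{SUPPLEMENTARY MATERIAL}

The two proofs below are independent of each other, and neither uses a result from the references.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:privacy}}

A single broadcast is handled by the following lemma.

\begin{lemma}
\label{lem:reflect}
Let $f$ and $f'$ be the probability densities on $\R^p$ proportional to $e^{-\|w-a\|_1/b}$ and $e^{-\|w-a'\|_1/b}$, where $b>0$ and $\|a-a'\|_1\le b\epsilon$. Then $f\le e^\epsilon f'$ and, for every $\tau\ge0$,
\[
\int f\,(f/f')^\tau\le\exp\Big(\frac{\tau^2\epsilon^2}2+\tau\epsilon\tanh\frac\epsilon2\Big).
\]
\end{lemma}

\begin{proof}
Let $z=\log(f/f')=(\|w-a'\|_1-\|w-a\|_1)/b$. The triangle inequality gives $|z|\le\epsilon$, which proves the first claim. The reflection $w\mapsto a+a'-w$ preserves Lebesgue measure and exchanges $f$ with $f'$, so $\int fe^{\tau z}=\int f'e^{-\tau z}$. Averaging these two integrals and using $(f-f')/(f+f')=\tanh(z/2)$, we get
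\begin{equation}
\label{eq:reflect}
\int fe^{\tau z}=\int\frac{fe^{\tau z}+f'e^{-\tau z}}2=\int\frac{f+f'}2\,\cosh(\tau z)\Big(1+\tanh(\tau z)\tanh\frac z2\Big).
\end{equation}
Here $(f+f')/2$ is a probability density. The two factors that follow it are positive, even in $z$ and nondecreasing in $|z|$. They are therefore at most $\cosh(\tau\epsilon)\le e^{\tau^2\epsilon^2/2}$ and $1+\tau\epsilon\tanh(\epsilon/2)\le e^{\tau\epsilon\tanh(\epsilon/2)}$, respectively.
\end{proof}

\textbf{The sequence of broadcasts.}
Let $\Data_i$ and $\Data_i'$ differ in one point. Condition on the initial point, the activation schedule and the noise of the other agents. Their joint law is the same for both datasets, so it is enough to prove \eqref{eq:dp} conditionally and then average.

Let $w_1,\dots,w_K$ be the broadcasts of agent $i$. The state $\ttheta(t_k)$ is now a function of $w_1,\dots,w_{k-1}$. This function is the same for both datasets, because the updates of the other agents do not read $\Data_i$. By \eqref{eq:update}, the conditional densities $f_k$ and $f_k'$ of $w_k$ given $w_1,\dots,w_{k-1}$, under $\Data_i$ and $\Data_i'$, are Laplace densities of scale $b_k=\beta_is_i(t_k)/L_i$. Only one summand of $\nabla\Loss_i$ changes in \eqref{eq:grad}, so their centers are at $L_1$-distance at most
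\[
\frac{\beta_i}{L_i}\cdot\frac{2L_0}{m_i}=b_k\epsilon_k .
\]
Lemma~\ref{lem:reflect} thus applies to $f_k$ and $f_k'$ whatever the earlier broadcasts are.

The joint densities are $P=\prod_kf_k$ and $P'=\prod_kf_k'$. We get $P\le e^{\sum_k\epsilon_k}P'$, which is the first bound of the theorem and also settles the case $\bar\delta=0$. Integrating out $w_K,w_{K-1},\dots,w_1$ in this order, we also get
\begin{equation}
\label{eq:moment}
\int P\,(P/P')^\tau\le e^{\tau^2v^2/2+\tau A}\qquad\text{for all }\tau\ge0 .
\end{equation}

\textbf{The other two bounds.}
For $r>0$, Bernoulli's inequality $r^{1+\tau}\ge1+(1+\tau)(r-1)$ implies $r-1\le r^{1+\tau}/(1+\tau)$. Taking $r=P/(e^\epsilon P')$ and multiplying by $e^\epsilon P'$ gives the pointwise bound
\[
P-e^\epsilon P'\le\frac{e^{-\tau\epsilon}}{1+\tau}\,P\,(P/P')^\tau .
\]
Given $u\ge0$, choose $\epsilon=A+vu$ and $\tau=u/v$, and integrate over $\Out$. The right-hand side is nonnegative, so \eqref{eq:moment} yields
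\begin{equation}
\label{eq:profile}
\int_\Out P-e^{A+vu}\int_\Out P'\le\frac{e^{\tau^2v^2/2-\tau vu}}{1+\tau}=\frac v{v+u}\,e^{-u^2/2}.
\end{equation}
Let $\bar\delta\in(0,1]$. For $u=\sqrt{2\log(1/\bar\delta)}$, we have $v/(v+u)\le1$ and $e^{-u^2/2}=\bar\delta$. For $u=\sqrt{2\log(e+v/\bar\delta)}\ge1$, we have $v/(v+u)\le v$ and $e^{-u^2/2}\le\bar\delta/v$. In both cases \eqref{eq:profile} is at most $\bar\delta$, as required. \qed

\subsection{Proof of Theorem~\ref{thm:utility}}

Condition on $\ttheta(t)=\Theta$, and put $g=\nabla\Q(\Theta)$, $h=\Theta^\star-\Theta$ and $\kappa=\sigma/L_{max}$. By \eqref{eq:smooth}, moving block $i$ by $d$ raises $\Q$ by at most
\[
V_i(d)=g_i^Td+\frac{L_i}2\|d\|^2=\min V_i+\frac{L_i}2\Big\|d+\frac{g_i}{L_i}\Big\|^2 .
\]
The update \eqref{eq:update} uses $d=-(g_i+\beta_i\eta_i(t))/L_i$. Since $\E\|\eta_i(t)\|^2=2ps_i(t)^2$, it satisfies $\E V_i(d)=\min V_i+p(\beta_is_i(t))^2/L_i$. We bound each minimum by the value at the trial step $\kappa h_i$. Using $\kappa L_i\le\sigma$ and then \eqref{eq:convex},
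\[
\sum_{i=1}^n\min V_i\le\sum_{i=1}^nV_i(\kappa h_i)\le\kappa\Big(g^Th+\frac\sigma2\|h\|^2\Big)\le-\kappa\big(\Q(\Theta)-\Q^\star\big).
\]
The active agent is uniform and $C=1-\kappa/n$, so the expected gaps $\Delta_t=\E[\Q(\ttheta(t))-\Q^\star]$ satisfy
\[
\Delta_{t+1}\le C\Delta_t+\frac pn\sum_{i=1}^n\frac{(\beta_is_i(t))^2}{L_i}.
\]
Multiplying by $C^{T-1-t}>0$ and summing over $t=0,\dots,T-1$ proves the theorem. \qed

\end{document}
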